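# LQ Regularization without Condition Numbers: Sharp Bounds for Deterministic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Zhang and Zhou approximate a singular linear-quadratic (LQ) problem by adding $\epsilon I$ to both cost matrices, and prove convergence without a rate. We determine the worst-case error of this scheme over controllable systems with $n$ states and cost matrices between $0$ and $I$. Errors are measured against the least energy of a two-sided trajectory through the initial state. With one input, the worst error is $\min\{1,n\epsilon^{1/(2n)}\}$ up to absolute constants. For the error averaged over initial states we find the exact asymptotics as $n\to\infty$, uniformly in $\epsilon\le 1/n$: it is $\frac4{\pi^2}\sum_{k\text{ odd}}\epsilon^{k/(2n)}/k^2$. An explicit ladder system gives all the lower bounds. It also gives the exact exponential rate of the energy that arbitrary controls need, in the worst single-input case, to reach a fixed mean error below $1/2$. With two or more inputs, the trivial uniform bound $1+\epsilon$ is best possible in every dimension.

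**Key words:** LQ control, cheap control, semidefinite programming, regularization, worst-case bounds, harmonic measure.

**AMS subject classification:** 49N10, 90C22, 30C80.

## 1 Introduction

The subject of this paper is the problem

$$\text{(LQ)}\qquad \min\ J(x_0,u):=\int_0^\infty (x^TQx+u^TRu)\,dt\quad\text{s.t.}\quad \dot x=Ax+Bu,\quad x(0)=x_0\in\mathbb R^n,$$

with $Q\succeq0$ and $R\succeq0$. A control $u\in L^2(0,\infty;\mathbb R^m)$ is *admissible* if $x(t)\to0$. Its *energy* is

$$E(x_0,u):=\int_0^\infty(|x|^2+|u|^2)\,dt.$$

Yao, Zhang and Zhou [13] study (LQ) through a pair of semidefinite programs (SDPs). For problems whose infimum is not attained, they propose to minimize $J+\epsilon E$ instead. Their Theorems 4.2 and 4.3 show that the optimal values converge as $\epsilon\downarrow0$, and that the resulting feedback $u^\epsilon$ is asymptotically optimal.

The scheme uses no structural information about the system. We ask whether its accuracy can also be guaranteed without such information, and what the best guarantee is. Two examples guide the answer.

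**Example 1.1** Minimize $\int_0^\infty x^2dt$ subject to $\dot x=-x+\beta u$, where $\beta>0$. The case $\beta=1$ is the first example of [13]. The infimum is zero. For fixed $\epsilon$, however, the regularized value tends to $(1+\epsilon)x_0^2/2$ as $\beta\to0$. So no uniform rate holds relative to $|x_0|^2$.

**Example 1.2 (the ladder)** Let

$$\dot y_0=y_1,\qquad \dot y_k=\tfrac12(y_{k+1}-y_{k-1})\quad(1\le k\le n-1).$$

Take as state and control

$$x_1=y_0,\qquad x_{k+1}=y_k/n^2\quad(1\le k\le n-1),\qquad u=y_n/n,$$

and minimize $\int_0^\infty x_1^2\,dt$. Here $A$ is tridiagonal, and all entries of $A$ and $B$ are at most $n^2$ in modulus.

The states in Example 1.1 become very expensive to reach. We therefore measure the error at $x_0$ against the energy needed to reach $x_0$ from rest and then return to rest. In this unit, all controllable single-input problems with normalized weights obey one error bound, depending only on $n$ and $\epsilon$. The ladder shows that this bound is sharp.

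Much is known about a *fixed* problem. Fractional powers such as $\epsilon^{1/(2n)}$ occur in the classical cheap control expansions [5, 9]. Trentelman [11] proves continuity of the optimal cost along monotone families of weights. Guerra and Sarychev [3] determine the exponent with which the $L^2$ norm of near-optimal controls must grow. These results do not provide constants that are uniform over systems. Constants also depend on the problem in the SDP error bounds [7, 10] and in the Riccati perturbation bounds [6]. Worst-case analysis over classes of plants has been developed for finite-horizon regulators [2].

The exponent $1/(2n)$ is thus not new. Our contributions are the upper bound that is uniform over systems, its exact asymptotic form, the matching example, and the failure of uniformity for two inputs.

In §2 we introduce the unit of error and collect some identities. The sharp single-input bounds are proved in §3. In §4 we treat arbitrary controls and several inputs. Examples follow in §5.

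The following conventions are used throughout.

(i) $\mathcal C(n,m)$ is the class of problems with $(A,B)$ controllable, $0\preceq Q\preceq I$ and $0\preceq R\preceq I$. The upper bounds can always be arranged by scaling the cost.

(ii) We take $0<\epsilon\le1$ and write $r:=\epsilon^{1/(2n)}$.

(iii) Solutions of $\Phi(z)=w$, for a rational function $\Phi$, are counted with multiplicity on the Riemann sphere.

## 2 Riccati Equations and the Gap

We use the classical theory [1] in the following form. Suppose $(A,B)$ is controllable, $Q'\succeq0$, $(Q',A)$ is observable, and $R'\succ0$. Then the value of the problem with weights $Q',R'$ is $x_0^TPx_0$, where $P\succ0$ is the stabilizing solution of the Riccati equation. This solution depends smoothly on the data. The optimal gain is $K=-R'^{-1}B^TP$, and for all complex vectors $x,u$,

$$x^*Q'x+u^*R'u+2\operatorname{Re}\,x^*P(Ax+Bu)=(u-Kx)^*R'(u-Kx).\tag{1}$$

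Let $P_\epsilon$ and $K_\epsilon$ be the value matrix and optimal gain for $J+\epsilon E$. As $\epsilon\downarrow0$, $P_\epsilon$ decreases to a matrix $P_0\succeq0$. Passing to the limit in (1) and integrating shows that $J(x_0,u)\ge x_0^TP_0x_0$ for every admissible $u$. Also $J(x_0,u^\epsilon)\le x_0^TP_\epsilon x_0$. Hence $P_0$ is the value matrix of (LQ), as in [13, §4].

Let $S$ be the value matrix for $E$, and let $S_-$ be the corresponding matrix for the time-reversed system $(-A,-B)$. Put

$$\Delta:=S+S_-,\qquad \Gamma:=\Delta^{-1}.$$

Then $x_0^T\Delta x_0$ is the least energy of a trajectory on $\mathbb R$ that passes through $x_0$ and tends to zero at both ends. The matrix $\Delta$ is the *gap* of Willems [12].

Define the *mean error* and the *worst-state error* by

$$\alpha(\epsilon):=\frac1n\operatorname{tr}\Gamma(P_\epsilon-P_0),\qquad
\hat\alpha(\epsilon):=\max_{x\ne0}\frac{x^T(P_\epsilon-P_0)x}{x^T\Delta x}.$$

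The first is the average error over any $\Delta$-orthonormal basis of initial states. Since $P_\epsilon\preceq(1+\epsilon)S$,

$$0\le\alpha\le\hat\alpha\le\min\{n\alpha,\,1+\epsilon\}.\tag{2}$$

Next set

$$\bar K=-B^TS,\qquad \bar A=A+B\bar K,\qquad G(s)=(sI-\bar A)^{-1}B,$$

$$C_\epsilon=(R+\epsilon I)^{1/2}(\bar K-K_\epsilon),\qquad W_\epsilon(s)=(R+\epsilon I)^{1/2}+C_\epsilon G(s),$$

$$\Phi(z)=G(-iz)^TQG(iz)+(I+\bar KG(-iz))^TR\,(I+\bar KG(iz)).$$

Let $q$ and $p_\epsilon$ be the characteristic polynomials of $\bar A$ and $A+BK_\epsilon$. Let $x_0^TXx_0$ be the cost $J$ of the feedback $\bar K$.

**Lemma 2.1** *For a problem in $\mathcal C(n,m)$ and real $\omega$, the following hold.*

(i) $\displaystyle\Gamma=\int_0^\infty e^{\bar At}BB^Te^{\bar A^Tt}dt=\frac1{2\pi}\int_{\mathbb R}G(i\omega)G(i\omega)^*d\omega$.

(ii) *At $s=i\omega$ we have $G^*G+(I+\bar KG)^*(I+\bar KG)=I$. In particular, $0\preceq\Phi(\omega)\preceq I$.*

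(iii) *$\Phi(\omega)+\epsilon I=W_\epsilon(i\omega)^*W_\epsilon(i\omega)$, and $\det W_\epsilon=\det(R+\epsilon I)^{1/2}\,p_\epsilon/q$.*

(iv) $\displaystyle\Pi_\epsilon:=\int_0^\infty e^{\bar A^Tt}C_\epsilon^TC_\epsilon e^{\bar At}dt=X+\epsilon S-P_\epsilon\preceq S$.

**Proof.** Both $S$ and $-S_-$ solve $A^TP+PA+I-PBB^TP=0$. Subtraction gives $\bar A^T\Delta+\Delta\bar A+\Delta BB^T\Delta=0$. Thus $\bar A\Gamma+\Gamma\bar A^T+BB^T=0$, which proves (i).

For $v\in\mathbb C^m$, the vectors $x=G(i\omega)v$ and $u=v+\bar Kx$ satisfy $Ax+Bu=i\omega x$. The term containing $P$ in (1) then vanishes. Applying (1) to $E$ and to $J+\epsilon E$ gives (ii) and the first part of (iii). The determinant formula follows from $\det(I+UV)=\det(I+VU)$.

For (iv), integrate (1), with $P=P_\epsilon$, along $\dot x=\bar Ax$. The inequality follows from $X\preceq S$ and $P_\epsilon\succeq\epsilon S$. □

**Remark 2.2** We may replace $|x|^2$ in $E$ by $x^THx$, where $H\succeq Q$ and $(H,A)$ is observable, and redefine all the objects above accordingly. The same proofs apply, with $G^*HG$ in place of $G^*G$ in (ii). This variant will be used once, for the ladder.

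## 3 Main Results

Let $\alpha_n(\epsilon)$ and $\hat\alpha_n(\epsilon)$ be the suprema of the two errors over $\mathcal C(n,1)$. Define

$$\sigma(r):=\frac4{\pi^2}\sum_{k\text{ odd}}\frac{r^k}{k^2},\qquad 0\le r\le1.$$

This function increases continuously and strictly from $0$ to $1/2$.

**Theorem 3.1** *Let $n\ge1$, $0<\epsilon\le1$ and $r=\epsilon^{1/(2n)}$. For the single-input class $\mathcal C(n,1)$:*

**(A)** $r/32\le\alpha_n(\epsilon)\le3r$.

**(B)** $\frac1{200}\min\{1,nr\}\le\hat\alpha_n(\epsilon)\le3\min\{1,nr\}$.

**(C)** *$\alpha_n(\epsilon)/\sigma(r)\to1$ as $n\to\infty$, uniformly for $0<\epsilon\le1/n$.*

*The lower bounds in (A) and (B), and the limit in (C), also hold for the errors of the ladder alone.*

To guarantee a worst-state error of at most $\delta<1/200$, it is therefore sufficient that $\epsilon\le(\delta/(3n))^{2n}$ and necessary that $\epsilon\le(200\delta/n)^{2n}$.

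The proof has three parts. We express the mean error through the closed-loop poles, bound their total displacement, and evaluate the resulting formula on the ladder.

For nonreal $z$, let

$$\nu_z(\omega)=\frac{|\operatorname{Im}z|}{\pi|\omega-z|^2}$$

be the Poisson kernel. When $m=1$, put $\tilde\Phi(z)=\int_{\mathbb R}\Phi\,\nu_z\,d\omega$, and set $\tilde\Phi=\Phi$ on $\mathbb R\cup\{\infty\}$. This harmonic extension is continuous on the sphere and symmetric about the real axis.

**Theorem 3.2** *For a problem in $\mathcal C(n,1)$, also in the setting of Remark 2.2,*

$$\operatorname{tr}\Gamma(P_\epsilon-P_0)=\epsilon\operatorname{tr}\Gamma S+\frac14\Big[\sum_{\Phi(z)=-\epsilon}\tilde\Phi(z)-\sum_{\Phi(z)=0}\tilde\Phi(z)\Big].\tag{3}$$

*If $\Phi$ is constant, the bracket is read as zero.*

**Proof.** Let $w(t)=C_\epsilon e^{\bar At}B$. By Lemma 2.1(i), (iv) and Parseval's identity,

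$$\operatorname{tr}\Gamma\Pi_\epsilon=\int_0^\infty t\,w(t)^2dt=-\frac1{2\pi}\int_{\mathbb R}W_\epsilon'(i\omega)\overline{W_\epsilon(i\omega)}\,d\omega.$$

The constant term of $W_\epsilon$ contributes nothing, since $\int W_\epsilon'(i\omega)\,d\omega=0$. (This is the area formula for the Hilbert–Schmidt–Hankel norm [4].)

By Lemma 2.1(iii), the last integrand equals $(p_\epsilon'/p_\epsilon-q'/q)(i\omega)\,(\Phi(\omega)+\epsilon)$. Let $\lambda_j$ and $\mu_j$ be the roots of $p_\epsilon$ and $q$. For $\operatorname{Re}\lambda<0$ we have $\operatorname{Re}(i\omega-\lambda)^{-1}=\pi\nu_{-i\lambda}(\omega)$. Taking real parts gives

$$\operatorname{tr}\Gamma\Pi_\epsilon=\frac12\sum_{j=1}^n\big[\tilde\Phi(-i\mu_j)-\tilde\Phi(-i\lambda_j)\big].$$

Write $\Phi=N/D$ with $D(z)=q(iz)q(-iz)$. Then

$$N(z)+\epsilon D(z)=(R+\epsilon)\,p_\epsilon(iz)\,p_\epsilon(-iz).$$

The roots of this polynomial are the points $-i\lambda_j$ and their conjugates. They are also the roots of $\gcd(N,D)$, which do not depend on $\epsilon$, together with the solutions of $\Phi=-\epsilon$. Lemma 2.1(iv) now gives

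$$\operatorname{tr}\Gamma P_\epsilon=\text{const}+\epsilon\operatorname{tr}\Gamma S+\frac14\sum_{\Phi(z)=-\epsilon}\tilde\Phi(z).$$

For nonconstant $\Phi$, the solutions of $\Phi=-\epsilon$ converge on the sphere to those of $\Phi=0$. For constant $\Phi$, the sum is empty. Subtracting the limit as $\epsilon\downarrow0$ proves (3). □

We need a discrete version of $\sigma$. With $\theta_j=(2j-1)\pi/(2n)$, define

$$\sigma_n(\rho):=\frac1{\pi n}\sum_{j=1}^n\arctan\frac{2\rho\sin\theta_j}{1-\rho^2}
=\frac1{2\pi n}\sum_{\zeta^{2n}=-\rho^{2n}}\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|\tag{4}$$

for $0\le\rho<1$. Set $\sigma_n(\rho)=\sigma(\rho)=1/2$ for $\rho\ge1$.

**Lemma 3.3** *We have $\sigma\le\sigma_n\le(1+2/n)\sigma$ and $\sigma_n(\rho)\le\min\{1/2,\,2\rho/\pi\}$. For $0<\rho\le1$ we have $\sigma(\rho)\ge4\rho/\pi^2$, and $\sigma(\lambda\rho)/\sigma(\rho)\to1$ uniformly as $\lambda\to1$.*

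**Proof.** For $\rho<1$, the function

$$\theta\mapsto\arctan\frac{2\rho\sin\theta}{1-\rho^2}=2\sum_{k\text{ odd}}\frac{\rho^k\sin k\theta}{k}$$

is concave on $[0,\pi]$ and vanishes at the endpoints. Its mean is $\pi\sigma(\rho)$. Its maximum is $M=2\arctan\rho$, and concavity gives $M\le2\pi\sigma(\rho)$.

The midpoint average $\pi\sigma_n(\rho)$ lies between the mean and $M$. It differs from the mean by at most the total variation divided by $2n$, which is $M/n$. This proves the first sentence. The lower bound for $\sigma$ is the first term of its series. Finally, $\sigma(\rho)/\rho$ extends to a positive continuous function on $[0,2]$, which gives the uniform limit. □

The next lemma is the main estimate. Applying the Schwarz–Pick inequality to a product over a fibre is a known device, and the closest result is the Schwarz lemma for algebroid multifunctions of Nokrane and Ransford [8]. That result bounds the distance between two fibres. For the sharp constant we need to bound a sum over the fibre.

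**Lemma 3.4** *Let $\Phi$ be a nonconstant rational function of degree at most $2n$, with values in $[0,1]$ on $\mathbb R$. Let $0<\epsilon<\ell$ and $F=\{\omega\in\mathbb R:\Phi(\omega)\ge\ell\}$. Define $h_\ell(z)=\int_F\nu_z\,d\omega$ for nonreal $z$, and $h_\ell=1_{\{\Phi\ge\ell\}}$ on $\mathbb R\cup\{\infty\}$. Then*

$$\sum_{\Phi(z)=-\epsilon}h_\ell(z)-\sum_{\Phi(z)=0}h_\ell(z)\le4n\,\sigma_n\big((\epsilon/\ell)^{1/(2n)}\big).\tag{5}$$

**Proof.** Denote the left side by $\Lambda$, and put $\gamma=\epsilon/\ell$. If $F=\mathbb R$, then $h_\ell\equiv1$ and $\Lambda=0$. Otherwise $\mathbb R\setminus F$ has positive measure. The function

$$f(z)=\frac12\int_F\Big(\frac1{\omega-z}-\frac\omega{1+\omega^2}\Big)d\omega$$

is holomorphic on $\{|\Phi|<\ell\}$. (If this set contains $\infty$, then $F$ is bounded.) On this set,

$$|\operatorname{Im}f|=\frac\pi2h_\ell<\frac\pi2.$$

The map $a\mapsto\tanh(a/2)$ takes the strip $|\operatorname{Im}a|<\pi/2$ onto the unit disc. Let $g(a)=-\log|\tanh(a/2)|$. For real $\xi\neq0$ and $|\eta|<\pi/2$,

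$$g(\xi+i\eta)=\frac12\log\frac{\cosh\xi+\cos\eta}{\cosh\xi-\cos\eta}=2\sum_{k\text{ odd}}\frac{e^{-k|\xi|}\cos k\eta}{k}.$$

Consequently

$$0\le g(\xi+i\eta)\le g(\xi),\qquad \int_{\mathbb R}g(\xi+i\eta)\,d\xi=\pi\Big(\frac\pi2-|\eta|\Big).\tag{6}$$

For real $\xi$, consider

$$b_\xi(w)=\prod_{\Phi(z)=w}\tanh\frac{f(z)-\xi}2,\qquad |w|<\ell.$$

This function is continuous, and holomorphic away from finitely many critical values. It is therefore holomorphic, and $|b_\xi|<1$. The Schwarz–Pick inequality gives

$$|b_\xi(-\epsilon)|\le\frac{|b_\xi(0)|+\gamma}{1+\gamma|b_\xi(0)|}.$$

Put $\psi(y)=\log\dfrac{1+\gamma e^y}{1+\gamma e^{-y}}$. By the integral in (6),

$$\frac{\pi^2}2\Lambda=\int_{\mathbb R}\log\Big|\frac{b_\xi(-\epsilon)}{b_\xi(0)}\Big|\,d\xi
\le\int_{\mathbb R}\psi\Big(\sum_{\Phi(z)=0}g(f(z)-\xi)\Big)d\xi.$$

The function $\psi$ is increasing and $\psi(0)=0$. It is convex on $[0,\infty)$, because there

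$$4\psi''(y)=\cosh^{-2}\frac{y+\log\gamma}2-\cosh^{-2}\frac{y-\log\gamma}2\ge0.$$

For at most $2n$ nonnegative numbers $g_j$, it follows that $\psi(\sum g_j)\le\frac1{2n}\sum\psi(2ng_j)$. Use this, then the inequality in (6), and translate each integral. We obtain

$$\frac{\pi^2}2\Lambda\le\int_{\mathbb R}\psi(2n\,g(\xi))\,d\xi.$$

To evaluate the integral, let $\zeta_1,\dots,\zeta_{2n}$ be the roots of $\zeta^{2n}=-\gamma$, and put $a_j=\log\frac{1+\zeta_j}{1-\zeta_j}$. With $v=\tanh(\xi/2)$,

$$\prod_j\Big|\tanh\frac{a_j-\xi}2\Big|=\prod_j\Big|\frac{\zeta_j-v}{1-v\zeta_j}\Big|=\frac{v^{2n}+\gamma}{1+\gamma v^{2n}}.$$

Thus $\psi(2n\,g(\xi))=2n\,g(\xi)-\sum_jg(a_j-\xi)$. By (6) and (4), its integral is

$$\pi\sum_j|\operatorname{Im}a_j|=2\pi^2n\,\sigma_n(\gamma^{1/(2n)}).$$

This proves (5). □

**Theorem 3.5** *Every problem in $\mathcal C(n,1)$ satisfies*

$$\alpha(\epsilon)\le\epsilon+\int_0^1\sigma_n\big(r\,\ell^{-1/(2n)}\big)\,d\ell.\tag{7}$$

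**Proof.** We have $\operatorname{tr}\Gamma S\le n$, which settles the case of constant $\Phi$. Otherwise substitute $\tilde\Phi=\int_0^1h_\ell\,d\ell$ into (3) and apply (5). For $\ell\le\epsilon$, (5) holds trivially, since its right side is $2n$. □

We turn to the matching lower bounds.

**Theorem 3.6** *The ladder belongs to $\mathcal C(n,1)$, has $P_0=0$, and satisfies*

$$\alpha(\epsilon)\ge\frac{n^3}{(n+1)(n^2+1)}\,\sigma\big((10n^2)^{-1/(2n)}\,r\big),\tag{8}$$

$$\hat\alpha(\epsilon)\ge\frac1{200}\min\{1,nr\}.\tag{9}$$

**Proof.** Let $T_k$ be the Chebyshev polynomials, and put $\chi_k(s)=i^kT_k(s/i)$. Then $\chi_0=1$, $\chi_1=s$ and $\chi_{k+1}=2s\chi_k+\chi_{k-1}$. The ladder equations say exactly that

$$y_k=\chi_k(d/dt)\,y_0.$$

The state is thus an invertible linear image of $(y_0,\dot y_0,\dots,y_0^{(n-1)})$. The system is controllable, and it is observable from $x_1$.

Given $x_0$, take for $y_0$ the corresponding Taylor polynomial multiplied by a smooth cutoff that equals $1$ near $0$ and has values in $[0,1]$. Shrinking the support makes $J$ arbitrarily small. Hence $P_0=0$.

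*The mean error.* Mark with primes the objects of Remark 2.2 for $H=Q=\operatorname{diag}(1,0,\dots,0)$. Clearly $P_\epsilon\succeq P_\epsilon'$.

Let $v(\omega)e^{i\omega t}$ be the state corresponding to $y_0=e^{i\omega t}$. The solutions of $Ax+Bu=i\omega x$ are the multiples of $(v(\omega),\,i^nT_n(\omega)/n)$. By Lemma 2.1(ii), up to factors of modulus one, $G=v/\sqrt d$ and $G'=v/\sqrt{d'}$, where

$$d'=1+\frac{T_n^2}{n^2},\qquad d=d'+\frac1{n^4}\sum_{k=1}^{n-1}T_k^2.$$

On $\mathbb R$ we have $T_k^2\le1+T_n^2$ for $k<n$. Hence $d\le(1+1/n)d'$, and Lemma 2.1(i) gives $\Gamma\succeq\frac n{n+1}\Gamma'$.

The function $\Phi'=1/d'$ has all its zeros at infinity, and it is at least $n^2/(n^2+1)$ on $[-1,1]$. With $h(z)=\int_{-1}^1\nu_z\,d\omega$, Theorem 3.2 gives

$$n\alpha(\epsilon)\ge\frac n{n+1}\operatorname{tr}\Gamma'P_\epsilon'
\ge\frac{n^3}{4(n+1)(n^2+1)}\sum_{\Phi'(z)=-\epsilon}h(z).\tag{10}$$

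Write $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$. Then $4T_n(z)^2=\zeta^{2n}+\zeta^{-2n}+2$. The equation $\Phi'(z)=-\epsilon$ becomes $\zeta^{2n}=-\rho^{2n}$, where $0<\rho<1$ and

$$\rho^{2n}+\rho^{-2n}=2+4n^2(1+1/\epsilon)\le10n^2/\epsilon.$$

In particular $\rho\ge(10n^2)^{-1/(2n)}r$. Moreover,

$$h(z)=\frac1\pi\Big|\arg\frac{z+1}{z-1}\Big|=\frac2\pi\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|.$$

By (4), the sum in (10) equals $4n\sigma_n(\rho)\ge4n\sigma(\rho)$. This proves (8).

*The worst-state error.* Consider the two-sided trajectory with $y_0=y_*$, where

$$y_*(t)=\frac{\sin t}t=\frac12\int_{-1}^1e^{i\omega t}d\omega.$$

Let $u_*$ be its control and $x_0$ its state at time zero. The state tends to zero at both ends, and $|u_*|\le1$. Since $d\le2$ on $[-1,1]$, Parseval's identity gives

$$x_0^T\Delta x_0\le\frac\pi2\int_{-1}^1d(\omega)\,d\omega\le2\pi.$$

Let $u$ be any admissible control from $x_0$, and write $y=x_1$. Then $\chi_n(d/dt)(y-y_*)=n(u-u_*)$, with zero initial data. The polynomial $\chi_n$ has imaginary roots and leading coefficient $2^{n-1}\ge n$. So $y-y_*$ is the convolution of $u-u_*$ with a kernel bounded in modulus by $t^{n-1}/(n-1)!$. In $L^2(0,\tau)$ this gives

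$$\|y-y_*\|\le\frac{\tau^n}{n!}\|u-u_*\|.$$

Choose $\tau=\min\{1/2,(n!)^{1/n}r\}$. Then $\tau^n/n!\le\min\{1/2,\sqrt\epsilon\}$, and $y_*\ge0.95$ on $[0,\tau]$. Therefore

$$0.95\sqrt\tau\le\|y\|+\sqrt\epsilon\,\|u\|+\tfrac12\sqrt\tau.$$

It follows that $J+\epsilon E\ge\|y\|^2+\epsilon\|u\|^2\ge\tau/10$. Since $n!\ge(n/3)^n$, we have $\tau\ge\frac13\min\{1,nr\}$. Now (9) follows from $60\pi<200$. □

**Proof of Theorem 3.1.** By (7) and Lemma 3.3, $\alpha(\epsilon)\le\epsilon+4r/\pi\le3r$. Since $10n^2\le10^n$, the right side of (8) is at least $r/(\pi^2\sqrt{10})\ge r/32$. This proves (A). Part (B) follows from (A), (2) and (9).

For (C), split the integral in (7) at $\ell=1/n$. If $\epsilon\le1/n$, then $\epsilon\le r/\sqrt n$, and so

$$\alpha_n(\epsilon)\le\frac{3r}{\sqrt n}+\Big(1+\frac2n\Big)\sigma\big(n^{1/(2n)}r\big).$$

By Lemma 3.3, both this bound and the right side of (8) are $(1+o(1))\sigma(r)$, uniformly. □

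**Corollary 3.7** *Let two problems in $\mathcal C(n,1)$ have the same $(A,B)$, and let their weights differ by at most $\epsilon$ in operator norm. Then their values at $x_0$ differ by at most $3n\epsilon^{1/(2n)}x_0^T\Delta x_0$.*

**Proof.** The cost of each problem is at most the regularized cost of the other. Apply (B) to both. □

**Remark 3.8** The matrices $P_\epsilon$ and $\Delta$ are continuous in the data, while $x^TP_0x=\inf_{\eta>0}x^TP_\eta x$ is upper semicontinuous. Both errors are therefore lower semicontinuous on $\mathcal C(n,m)$, and their suprema are unchanged on any dense subclass. In particular, assuming $Q\succ0$, as in [13, Theorem 4.2], does not improve the uniform bounds.

## 4 Arbitrary Controls and Several Inputs

We first show that another approximation method cannot avoid the difficulty posed by the ladder.

Let $\xi_1,\dots,\xi_n$ be the columns of $\Gamma^{1/2}$. A *plan* assigns an arbitrary admissible control $u_j$ to each initial state $\xi_j$. Its *mean excess* and *mean energy* are

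$$c=\frac1n\sum_j\big[J(\xi_j,u_j)-\xi_j^TP_0\xi_j\big],\qquad \mathcal E=\frac1n\sum_jE(\xi_j,u_j).$$

By the definition of $P_\epsilon$, every plan satisfies

$$c+\epsilon\mathcal E\ge\alpha(\epsilon),\tag{11}$$

with equality for the feedback $u^\epsilon$. For each problem, take the infimum of $\mathcal E$ over plans with $c\le\delta$. Let $\mathcal E_n(\delta)$ be the supremum of these infima over $\mathcal C(n,1)$.

**Theorem 4.1** *For the single-input class the following hold.*

(i) *If $0<\delta<1/2$, then*
$$\lim_{n\to\infty}\mathcal E_n(\delta)^{1/(2n)}=\frac1{\sigma^{-1}(\delta)}.$$

(ii) *If $1/2<\delta\le1$, then $\mathcal E_n(\delta)\le\delta/(\delta-1/2)$ for all $n$.*

(iii) *If $0<\delta\le1/64$, then $\delta(64\delta)^{-2n}\le\mathcal E_n(\delta)\le\delta(3/\delta)^{2n}$ for all $n$.*

(iv) *The supremum over $\mathcal C(n,1)$ of the mean excess of $u^\epsilon$ is $(1+o(1))\sigma(r)$ as $n\to\infty$, uniformly for $0<\epsilon\le1/n$.*

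**Proof.** If $\alpha_n(\epsilon)\le\delta$, then $u^\epsilon$ has $c\le\delta$ and $\mathcal E\le\delta/\epsilon$ on every problem. Conversely, by (11), every plan for the ladder with $c\le\delta$ has $\mathcal E\ge(\alpha(\epsilon)-\delta)/\epsilon$.

For (i), fix $r\in(0,1)$, put $\epsilon=r^{2n}$ and use Theorem 3.1(C). If $\sigma(r)<\delta$, then $\mathcal E_n(\delta)\le\delta r^{-2n}$ for large $n$. If $\sigma(r)>\delta$, then $\mathcal E_n(\delta)\ge(\sigma(r)-\delta-o(1))r^{-2n}$. Let $r$ tend to $\sigma^{-1}(\delta)$ from each side.

For (ii), (7) gives $\alpha_n(\epsilon)\le\epsilon+1/2$, and we take $\epsilon=\delta-1/2$. For (iii), use Theorem 3.1(A) with $r=64\delta$ and with $r=\delta/3$.

For (iv), apply (11) with parameter $\epsilon/n$ to $u^\epsilon$, whose mean energy is at most $\alpha(\epsilon)/\epsilon$. This gives

$$\alpha(\epsilon/n)-\alpha(\epsilon)/n\le c\le\alpha(\epsilon).$$

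The claim follows from Theorem 3.1(C) and Lemma 3.3. □

Thus $1/2$ is a threshold. Any fixed larger mean error can be reached with energy bounded independently of the dimension. Any fixed smaller one requires exponential energy in the worst case.

The lower bounds also apply to the dual SDP (D) of [13], with the matrix $I$ in its equality constraint replaced by $\Gamma/n$. Weak duality for the perturbed pair gives (11) for every feasible $Z$, with $\mathcal E=\operatorname{tr}Z$ and with $c$ equal to the objective value minus $\frac1n\operatorname{tr}\Gamma P_0$. On the ladder, every such $Z$ with $c\le\delta<1/2$ therefore has exponentially large trace.

Next we show that the restriction to one input is necessary.

**Theorem 4.2** *For every $n\ge1$, $m\ge2$ and $0<\epsilon\le1$,*

$$\sup_{\mathcal C(n,m)}\alpha(\epsilon)=\sup_{\mathcal C(n,m)}\hat\alpha(\epsilon)=1+\epsilon.$$

*This remains true if $Q\succ0$, $R\succ0$ and $\operatorname{rank}B=\min\{n,m\}$ are required.*

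**Proof.** Fix a controllable single-input pair $(A,b)$ such that all eigenvalues of $A$ have positive real part. For $0<\beta\le1$, take

$$B=[\,\beta b,\ \beta^2b,\ 0,\dots,0\,],\qquad Q=I,\qquad R=\operatorname{diag}(1,0,\dots,0).$$

The second input is free, so $P_0$ does not depend on $\beta$. The zero control for the reversed system shows that $S_-$ is bounded as $\beta\to0$.

Every admissible control satisfies $x_0=-\int_0^\infty e^{-At}Bu(t)\,dt$. Hence $|x_0|\le C\beta\|u\|_{L^2}$, with $C$ independent of $\beta$. It follows that $\Gamma\preceq S^{-1}\to0$. Consequently $\operatorname{tr}\Gamma P_0\to0$ and $\operatorname{tr}\Gamma S=n-\operatorname{tr}\Gamma S_-\to n$.

Finally, $B(R+\epsilon I)^{-1}B^T=\theta^{-1}BB^T$, where

$$\theta=\frac{1+\beta^2}{(1+\epsilon)^{-1}+\beta^2/\epsilon}\le1+\epsilon.$$

So $P_\epsilon$ is also the stabilizing Riccati solution for the weights $(1+\epsilon)I$ and $\theta I$. Thus $P_\epsilon\succeq\theta S$. Since $\theta\to1+\epsilon$, the result follows from (2). The last assertion follows from Remark 3.8. □

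A rate can be recovered if $\Phi$ has full rank, at the price of one condition number. Suppose $\det\Phi\not\equiv0$, let $\mu_j$ be the eigenvalues of $\bar A$, and set

$$\kappa:=\max_j\kappa_j,\qquad \kappa_j:=\exp\int_{\mathbb R}\log\operatorname{tr}\Phi(\omega)^{-1}\ \nu_{-i\mu_j}(\omega)\,d\omega.$$

**Theorem 4.3** *Every problem in $\mathcal C(n,m)$ with $\det\Phi\not\equiv0$ satisfies*

$$\alpha(\epsilon)\le\epsilon+2\pi n\,(\kappa\epsilon)^{1/(2n)}.$$

**Proof.** Let $0<\eta\le\epsilon$, and put $v=u^\eta-\bar Kx$ along the optimal trajectory. The envelope theorem and (1) give

$$\frac d{d\eta}x_0^TP_\eta x_0=E(x_0,u^\eta)=x_0^TSx_0+\|v\|_{L^2}^2.$$

With $L=(i\omega I-\bar A)^{-1}$, the Fourier transform of $v$ satisfies $W_\eta\hat v=-C_\eta Lx_0$. Put $\varphi=1/\operatorname{tr}\Phi^{-1}\le\lambda_{\min}(\Phi)$. By Lemma 2.1(iii),

$$\frac d{d\eta}\operatorname{tr}\Gamma P_\eta\le n+\frac1{2\pi}\int_{\mathbb R}\frac{\operatorname{tr}(\Gamma L^*C_\eta^TC_\eta L)}{\varphi+\eta}\,d\omega.$$

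Since $\Pi_\eta\preceq S\prec\Delta$, a small perturbation of its Lyapunov equation gives a matrix $Y$ with $0\prec Y\preceq\Delta$ and $C_\eta^TC_\eta\preceq-\bar A^TY-Y\bar A$. Then $L^*C_\eta^TC_\eta L\preceq YL+L^*Y$ and $\Gamma\preceq Y^{-1}$. The numerator above is therefore at most

$$2\operatorname{Re}\operatorname{tr}L=2\pi\sum_j\nu_{-i\mu_j}(\omega).$$

Integration in $\eta$ yields

$$\alpha(\epsilon)\le\epsilon+\max_j\int_{\mathbb R}\log\big(1+\epsilon\operatorname{tr}\Phi^{-1}\big)\,\nu_{-i\mu_j}\,d\omega.\tag{12}$$

By Lemma 2.1(iii), $|q(i\omega)|^2\det(\Phi(\omega)+\eta I)$ is a polynomial in $\omega$ of degree at most $2n$ for each such $\eta$. By interpolation, the same holds for its coefficients as a polynomial in $\eta$. The linear coefficient divided by the constant one is $\operatorname{tr}\Phi^{-1}$, which thus has degree at most $2n$.

Map the upper half-plane to the unit disc, sending $-i\mu_j$ to zero. Reflect exterior zeros and poles into the disc, and add factors $|\zeta|=1$ if needed. Jensen's formula then shows that, on the unit circle,

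$$\operatorname{tr}\Phi^{-1}=\kappa_j\prod_{k=1}^{2n}\frac{|\zeta-a_k|}{|\zeta-b_k|},\qquad |a_k|,|b_k|\le1.$$

Here $|\zeta-a_k|\le2$. Also $|\zeta-b_k|\ge|\theta|/\pi$, where $\theta\in[-\pi,\pi]$ is the angle between $\zeta$ and a radius containing $b_k$. Put $\rho=(\kappa\epsilon)^{1/(2n)}$. By convexity of $y\mapsto\log(1+e^y)$, the integral in (12) is at most

$$\frac1{2\pi}\int_{\mathbb R}\log\big(1+(2\pi\rho/\theta)^{2n}\big)\,d\theta=\frac{2\pi\rho}{\sin(\pi/(2n))}\le2\pi n\rho.\qquad\square$$

## 5 Examples

The first example explains the choice of $\Delta$. The second checks the trace formula. The third shows the role of $\kappa$.

**Example 5.1** In Example 1.1 we have $P_0=0$ and

$$P_\epsilon=\frac{1+\epsilon}{1+\sqrt{1+\beta^2(1+\epsilon)/\epsilon}},\qquad S=\frac1{1+\sqrt{1+\beta^2}},\qquad \Delta=\frac{2\sqrt{1+\beta^2}}{\beta^2}.$$

As $\beta\to0$, $P_\epsilon/S\to1+\epsilon$. So Theorem 3.1 becomes false if $\Delta$ is replaced by the forward energy $S$.

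**Example 5.2** For $n=1$ the ladder is $\dot x=u$. Here $S=1$, $\Delta=2$ and $P_\epsilon=\sqrt{\epsilon(1+\epsilon)}$. Also $\Phi(z)=1/(1+z^2)$ and $\tilde\Phi(iy)=1/(1+|y|)$. Formula (3) becomes the identity

$$\frac{\sqrt{\epsilon(1+\epsilon)}}2=\frac\epsilon2+\frac1{2\big(1+\sqrt{1+1/\epsilon}\big)}.$$

**Example 5.3** Let $\dot x=u_1+\beta u_2$ with $0<\beta\le1$, and minimize $\int_0^\infty(x^2+u_1^2)\,dt$. Then $P_0=0$ and

$$P_\epsilon=\Big(\frac{1+\epsilon}{(1+\epsilon)^{-1}+\beta^2/\epsilon}\Big)^{1/2},\qquad \Delta=\frac2{\sqrt{1+\beta^2}}.$$

Moreover $\operatorname{tr}\Phi^{-1}=(\omega^2+1+2\beta^2)/\beta^2$, so

$$\kappa=\beta^{-2}\Big(\sqrt{1+\beta^2}+\sqrt{1+2\beta^2}\Big)^2.$$

The error is comparable to $\min\{1,\sqrt{\kappa\epsilon}\}$, uniformly in $\beta$ and $\epsilon$. For $n=1$, the dependence on $\kappa$ in Theorem 4.3 is therefore sharp.

## 6 Concluding remarks

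For controllable single-input systems with normalized weights, the convergence theorems of [13] can be strengthened to a bound, relative to the gap, that depends only on $n$ and $\epsilon$. The ladder shows that this bound is sharp up to absolute constants, and asymptotically exact for the mean error. No other choice of controls improves the resulting exponential rate of the worst-case energy. With two or more inputs there is no uniform rate at all.

We have not determined the best constants in Theorem 3.1(B), nor whether the factor $n$ in Theorem 4.3 is necessary.

## References

[1] B.D.O. Anderson and J.B. Moore, *Optimal Control: Linear Quadratic Methods*, Prentice-Hall, 1989.

[2] A. Couthures, G. Bianchin and J.M. Hendrickx, *Performance estimation reveals worst-case limitations of finite-horizon LQR*, arXiv:2612.24277, 2026.

[3] M. Guerra and A. Sarychev, *Measuring singularity of generalized minimizers for control-affine problems*, arXiv:0809.2363, 2008.

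[4] B. Hanzon, *The area enclosed by the (oriented) Nyquist diagram and the Hilbert–Schmidt–Hankel norm of a linear system*, IEEE Trans. Automat. Control, 37 (1992) 835–839.

[5] A. Jameson and R.E. O'Malley, Jr., *Cheap control of the time-invariant regulator*, Appl. Math. Optim., 1 (1975) 337–354.

[6] R. Newton, L. Balzano and P. Seiler, *A frequency domain approach to bounding Riccati equation perturbations*, arXiv:2609.38515, 2026.

[7] M. Nishijima, G. Li and B.F. Lourenço, *Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness*, arXiv:2608.09013, 2026.

[8] A. Nokrane and T.J. Ransford, *Schwarz's lemma for algebroid multifunctions*, Complex Variables Theory Appl., 45 (2001) 183–196.

[9] A. Saberi and P. Sannuti, *Cheap and singular controls for linear quadratic regulators*, IEEE Trans. Automat. Control, 32 (1987) 208–219.

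[10] J.F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000) 1228–1248.

[11] H.L. Trentelman, *Families of linear-quadratic problems: continuity properties*, IEEE Trans. Automat. Control, 32 (1987) 323–329.

[12] J.C. Willems, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Trans. Automat. Control, 16 (1971) 621–634.

[13] D.D. Yao, S. Zhang and X.Y. Zhou, *LQ control without Riccati equations: deterministic systems*, Report 9913/A, Econometric Institute, Erasmus University Rotterdam, 1999.
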